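# Slate Reweighting and the Price of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much reward a system must give up to tune $d$ continuous parameters that reach the user only through a discrete decision, such as a slate of ads. We assume independent trials and a smooth expected reward that is strongly concave on a known set containing its maximum. We also assume that the probability of changing the slate is Lipschitz in the parameters. No model of the user is needed. For long enough horizons $T$, and slates determined by linear comparisons, reweighting by the probability of the displayed slate lowers the minimax regret from order $d\sqrt T$ to order $(d^2T)^{1/3}$. This matches, up to a constant factor, the minimax regret of a learner that is shown the reward of every slate. For general placement rules with $N$ slates, these last two regrets differ by a factor of order $\min\{d,\log NT\}^{1/3}$.

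## 1. Introduction

A system that learns from its own decisions must pay for its data. To find out whether its reserve prices are too high, an ad placement engine has to run some auctions with other reserves, and most of those reserves are worse.

Bottou et al. (2013) collect such data by applying random log-normal multipliers to the reserves. They then observe that users see the slate of ads and never the multiplier. Importance weights can therefore be computed from the probability of the slate, which visibly narrows their confidence intervals (their section 5.1). They also suggest that, in a sequence of experiments, exploiting structure matters more than refining the exploration strategy (their section 6.4). This raises a question that, to our knowledge, has not been examined:

> *"Over the lifetime of the system, how much of the cost of exploration disappears when we reweight the slate instead of the multiplier?"*

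One might expect a better constant. We find a better exponent, and for a natural class of engines we find that no additional feedback could improve the worst-case rate. The table gives the minimax regret over $T$ trials, up to universal constants. It assumes the smoothness and concavity conditions of section 2.3, and a horizon larger than a fixed polynomial in $d$ and $\kappa$. The constant $\kappa\ge1$ bounds how often a change of parameters changes the slate.

| The learner observes | Linear comparisons | General rule, $N$ slates |
|---|---|---|
| the reward only | $d\sqrt T$ | $d\sqrt T$ |
| the context, the slate and its reward | $(\kappa^2d^2T)^{1/3}$ | $\big(\kappa^2d^2T\min\{d,\log NT\}\big)^{1/3}$ |
| the context and the rewards of all slates | $(\kappa^2d^2T)^{1/3}$ | $(\kappa^2d^2T)^{1/3}$ |

The first row is the familiar rate of bandit convex optimization. The other two rows are our contribution. Readers concerned with bandit theory will find (i) a regret below $\sqrt T$ for deterministic policies without any reward model, and (ii) the exact order of the price of partial feedback. Readers who operate such systems will find (iii) a simple update rule, and (iv) a schedule for shrinking the randomization.

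Section 2 sets up the problem. Section 3 measures the noise of gradients computed from slate weights and turns them into a learning algorithm. Section 4 states the minimax results, shows that the exponent $1/3$ also applies to individual systems, and discusses earlier work. The longer proofs are gathered in the appendices.

## 2. Tuning a Placement Engine

### 2.1 Trials and Regret

In each trial, the learner first selects a parameter $\theta\in\mathbb R^d$. A context $x$ is then drawn. It contains the query, the eligible ads, their scores and their bids. A known placement function returns the slate $s=S(x,\theta)$, which takes finitely many values for each $x$. Query-dependent reserves are described by giving $\theta$ one coordinate per query cluster.

Every slate has a potential reward $y(s)\in[0,1]$, and the learner earns the reward of the displayed slate. The pairs $(x,y(\cdot))$ are independent and identically distributed across trials. We write
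$$r(x,s)=\mathbb E[\,y(s)\mid x\,],\qquad Y(\theta)=\mathbb E\,r\big(x,S(x,\theta)\big).$$
The function $r$ is unknown and merely measurable. The essential causal assumption is that $\theta$ is not one of its arguments.

The regret of a learner that plays $\theta_1,\dots,\theta_T$ is
$$R_T=\sum_{t=1}^T\mathbb E\big[\max Y-Y(\theta_t)\big].$$
The $\theta_t$ are the values actually used, so that all randomization is charged to the learner.

### 2.2 Three Kinds of Feedback

- With *reward feedback*, the learner observes only $y_t(s_t)$. This is all that is needed to reweight the multipliers.
- With *slate feedback*, it observes $x_t$, $s_t$ and $y_t(s_t)$. This is what an engine writes in its logs.
- With *complete feedback*, it observes $x_t$ and every $y_t(s)$. It can replay past trials with any parameter and has no reason to explore.

The ratio between the minimax regrets under the last two kinds of feedback is the *price of exploration*.

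### 2.3 Assumptions

Norms are Euclidean and logarithms are natural.

The objective $Y$ is **regular** when $\nabla Y$ is $L$-Lipschitz on $\mathbb R^d$, $Y$ is $\mu$-strongly concave on a compact convex set $\Theta$, and $Y$ attains its global maximum at some $\theta^*\in\Theta$. The learner knows $L$, $\mu$, $\Theta$ and the constant $\kappa$ below.

The system is **$\kappa$-stable** when
$$\mathbb P\{S(x,\theta)\ne S(x,\theta')\}\le\kappa\,|\theta-\theta'|\qquad\text{for all }\theta,\theta'.\tag{1}$$

It is a **comparison system with rate $\kappa$** when each context determines finitely many nonconstant affine functions $h_j(\theta)$ such that

- the slate depends on $\theta$ only through the outcomes $\mathbf 1\{h_j(\theta)>0\}$, and
- the expected number of outcomes that differ between $\theta$ and $\theta'$ is at most $\kappa|\theta-\theta'|$.

Such a system is $\kappa$-stable.

For instance, let $\theta$ be the logarithm of the mainline reserve multiplier. The slate depends on $\theta$ only through the comparisons of $\theta$ with the log-ratios of rank-scores to reserves. If the number of ads and positions is bounded and these log-ratios have bounded densities, we have a comparison system. Log rank-scores are also affine in the squashing exponent of Bottou et al., so the greedy filling of a fixed layout still relies on linear comparisons when this exponent is tuned. Choosing among layouts then compares sums of scores, which calls for the more general condition (1).

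## 3. Slate Gradients

### 3.1 Differentiating the Weights

Suppose that we play $\theta=\bar\theta+\sigma\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_d)$ and earn $y$. Differentiating the multiplier weights gives the gradient estimate $y\,\varepsilon/\sigma$.

Let $p(s\mid x)$ be the Gaussian measure of the *cell* $\{\varepsilon: S(x,\bar\theta+\sigma\varepsilon)=s\}$. Differentiating the slate weights gives instead
$$g=y\,\nabla_{\bar\theta}\log p(s\mid x)=\frac{y\,\bar\varepsilon}{\sigma},\qquad \bar\varepsilon=\mathbb E[\varepsilon\mid x,s].\tag{2}$$
The noise has been replaced by the centroid of its cell. When $d=1$ and the cell is an interval $(\alpha,\beta)$, this centroid is $(\varphi(\alpha)-\varphi(\beta))/(\Phi(\beta)-\Phi(\alpha))$, where $\varphi$ and $\Phi$ are the normal density and distribution function.

Both estimates have the same mean. Conditioning, and then integrating by parts,
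$$\mathbb E g=\frac{\mathbb E[r(x,s)\,\varepsilon]}{\sigma}=\frac{\mathbb E[Y(\bar\theta+\sigma\varepsilon)\,\varepsilon]}{\sigma}=\mathbb E\,\nabla Y(\bar\theta+\sigma\varepsilon).\tag{3}$$

### 3.2 How Much Noise Remains

We have $\mathbb E|g|^2\le\mathbb E|\bar\varepsilon|^2/\sigma^2$. Whereas $\mathbb E|\varepsilon|^2=d$ for every $\sigma$, the centroid shrinks with the randomization, because most contexts lie far from any change of slate. Appendix A proves the following bounds.

**Lemma 1 (Centroids).** *For every $\bar\theta$ and $\sigma>0$:*

*(a) In a $\kappa$-stable system, $\mathbb E|\bar\varepsilon|\le\sqrt{2\pi}\,\kappa\sigma\sqrt d$ and $\mathbb E|\bar\varepsilon|^2\le4\kappa\sigma d$.*

*(b) If, in addition, each context has at most $N$ slates, then for all $a>0$,*
$$\mathbb E|\bar\varepsilon|^2\le2\sqrt{\pi a}\,\kappa\sigma\sqrt d+2Ne^{-a}.$$

*(c) In a comparison system with rate $\kappa$, $\mathbb E|\bar\varepsilon|^2\le33\,\kappa\sigma\sqrt d$, whatever the number of slates.*

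Informally, $n$ trials randomized at width $\sigma$ cost about $n\sigma^2$. Multiplier weights estimate the gradient with variance about $1/(n\sigma^2)$, so a given accuracy has a fixed cost. Slate weights give a variance of about $1/(n\sigma)$, so the same accuracy becomes cheaper when the experiment is gentler and longer.

### 3.3 A Learning Algorithm

Start from any $\bar\theta_1\in\Theta$. At trial $t$, play $\theta_t=\bar\theta_t+\sigma_t\varepsilon_t$, compute a gradient estimate $g_t$, and update
$$\bar\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\bar\theta_t+\frac{2}{\mu t}\,g_t\Big).\tag{4}$$

**Proposition 2.** *Let $Y$ be regular. Suppose that, given the past, $g_t$ has mean (3) and second moment at most $J_t/\sigma_t^2$, for constants $J_t$. Then*
$$R_T\le\frac1\mu\sum_{t=1}^T\Big(\frac32L^2d\,\sigma_t^2+\frac{J_t}{t\,\sigma_t^2}\Big).\tag{5}$$
*In particular, if $\sigma_t=(A/(3L^2dt))^{1/3}$ and $J_t\le A\sigma_t$, then*
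$$R_T\le\frac7\mu\,\big(L^2dA^2\,T\big)^{1/3}.\tag{6}$$

The proof is in appendix B. By lemma 1, the slate gradient (2) achieves (6) with $A=4\kappa d$ in every $\kappa$-stable system, and with $A=33\kappa\sqrt d$ in every comparison system. Both guarantees hold for all $T$ at once.

Centroids can be expensive to compute in high dimension, but the value $A=4\kappa d$ is available without any integration. Start from $y\,\varepsilon/\sigma$, and set coordinate $i$ to zero whenever flipping the sign of $\varepsilon_i$ would have produced the same slate. This takes $d$ replays of the placement function. Appendix A shows that the result still has mean (3) and satisfies $J_t\le4\kappa d\sigma_t$.

## 4. The Price of Exploration

To state minimax rates we fix the *standard constants* $L=1$, $\mu=1/10$ and $\Theta=\{|\theta|\le1/2\}$.

The minimax regret of a class of systems is defined as follows. An adversary chooses the context distribution and the placement function, and discloses both. The learner chooses a strategy. The adversary then chooses a reward distribution that puts the system in the class. Our upper bounds do not use the context distribution. The symbol $\asymp$ denotes equality up to universal constant factors.

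### 4.1 Comparison Systems

**Theorem 3.** *Let $\kappa\ge1$, and consider the comparison systems with rate $\kappa$ whose objective is regular with the standard constants. For $T\ge\kappa^4d$, their minimax regrets satisfy*
$$\mathcal R_T^{\rm slate}\asymp\mathcal R_T^{\rm complete}\asymp(\kappa^2d^2T)^{1/3}.$$
*For $T\ge d^2$, they satisfy $\mathcal R_T^{\rm reward}\asymp d\sqrt T$.*

The first upper bound is (6) with $A=33\kappa\sqrt d$. The second is (5) with $g_t=y_t\varepsilon_t/\sigma_t$, $J_t=d$ and $\sigma_t=t^{-1/4}$. Appendix C proves the lower bounds.

The price of exploration is therefore bounded by a universal constant, however many slates there are. The last statement shows that the improvement comes from the use of the slates. The same objectives, treated as black boxes, still cost $d\sqrt T$.

### 4.2 General Placement Rules

When the cells have arbitrary shapes, exploration does have a price, and we can determine its order.

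**Theorem 4.** *Let $\kappa\ge1$, $N\ge2$ and $T\ge\kappa^8d^3$. Consider the $\kappa$-stable systems with at most $N$ slates per context whose objective is regular with the standard constants. Their minimax regrets satisfy*
$$\mathcal R_T^{\rm complete}\asymp(\kappa^2d^2T)^{1/3},\qquad \mathcal R_T^{\rm slate}\asymp\big(\kappa^2d^2T\,\min\{d,\log NT\}\big)^{1/3},\qquad \mathcal R_T^{\rm reward}\asymp d\sqrt T.$$

We give the upper bounds here and the lower bounds in appendix C. Reward feedback is treated as before.

With slate feedback, we may always take $A=4\kappa d$. We may also take $A=6\kappa\sqrt{d\log NT}$. Indeed, lemma 1(b) with $a=\log NT$ gives $J_t\le0.6A\sigma_t+2/T$, and for $t\le T$ we have
$$A\sigma_t\ge\big(A^4/(3dT)\big)^{1/3}\ge5/T.$$
Using the smaller of the two values of $A$ in (6) gives the claim.

With complete feedback, we can average over the slates that were not shown:
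$$\sigma g=\sum_s p(s\mid x)\,y(s)\,\bar\varepsilon(x,s)=\mathbb E_\varepsilon\big[\,y(S(x,\bar\theta+\sigma\varepsilon))\,\varepsilon\,\big].$$
This estimate has mean (3). The second expression shows that $\langle\sigma g,u\rangle\le\mathbb E\langle\varepsilon,u\rangle_+=1/\sqrt{2\pi}$ for every unit vector $u$. The first shows that $\mathbb E|\sigma g|\le\mathbb E|\bar\varepsilon|$. Lemma 1(a) then gives $\mathbb E|\sigma g|^2\le\kappa\sigma\sqrt d$, and (6) applies with $A=\kappa\sqrt d$.

The factor $\log T$ is thus not an artifact of the analysis. In high dimension it is needed even with two slates.

### 4.3 Individual Systems

The hard systems behind theorems 3 and 4 depend on $T$. One may wonder whether a given engine allows a better exponent. Under mild conditions it does not, as soon as there is something to learn.

**Theorem 5.** *Fix a context distribution and a $\kappa$-stable placement function, and let the rewards be binary. Let $r$ and $r'$ be two click probability functions whose objectives $Y$ and $Y'$ are regular with the same $L,\mu,\Theta$. Assume that*

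- *$r$ takes its values in $[\beta,1-\beta]$ for some $\beta>0$,*
- *the maximizer $\theta^*$ of $Y$ is interior to $\Theta$, and $\sup_{\theta\notin\Theta}Y(\theta)<Y(\theta^*)$,*
- *$\theta^*$ does not maximize $Y'$.*

*Then there are a constant $c>0$ and click probability functions $(r_\lambda)_{0\le\lambda\le\lambda_0}$, with $r_0=r$ and regular objectives, such that the following holds for every $T$ and every learner with slate feedback. Writing $\bar R=\sup_\lambda R_T(r_\lambda)$,*
$$\bar R\ge cT\qquad\text{or}\qquad R_T(r)\,\bar R^{\,2}\ge cT.$$

Together with (6), this shows that the minimax regret of each such engine has exact order $T^{1/3}$. It also shows that a learner that attains this order uniformly must pay it on $r$ itself.

The objectives built in the proof (appendix D) are convex combinations of $Y$ and $Y'$, up to additive constants. Higher smoothness of the objective therefore cannot improve the exponent under slate feedback.

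### 4.4 Prices and Sessions

The upper bounds extend in two directions.

*Prices.* Revenue depends on $\theta$ through the click prices as well as through the slate. Let $y$ now denote the observed user response, whose distribution depends only on $(x,s)$. Let the reward be a known function $\ell(x,s,y,\theta)\in[0,1]$ that is $G$-Lipschitz in $\theta\in\mathbb R^d$, and assume that its expectation $Y$ is regular. Define
$$\sigma g=\mathbb E\big[\,\ell(x,s,y,\bar\theta+\sigma\varepsilon)\,\varepsilon\mid x,s,y\,\big].$$
Since $y$ and $\varepsilon$ are independent given $(x,s)$, this is a known integral over the cell. Its mean is still (3), and $|\sigma g|\le|\bar\varepsilon|+G\sigma\,\mathbb E[|\varepsilon|^2\mid x,s]$. Hence
$$\mathbb E|\sigma g|^2\le2\,\mathbb E|\bar\varepsilon|^2+6G^2d^2\sigma^2.$$
By (5), the bound (6) holds with $A$ doubled and an additional term $6G^2d^2(1+\log T)/\mu$.

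*Sessions.* Let a trial be a session of $H$ pages served with the same $\theta$, where earlier slates affect later queries in an unknown way. Take for $x$ all the exogenous variables of the session, and for $s$ the sequence of slates. The learner does not observe this $x$. However, by induction on the pages, a parameter produces the observed sequence exactly when it reproduces each observed slate on the corresponding logged page context. The cell is therefore known, and (2) can be computed. If the session-level system is $\kappa$-stable and its objective regular, the slate feedback upper bounds for stable systems apply, with $N^H$ in place of $N$.

### 4.5 Related Work

The two ingredients of (2), slate weights and counterfactual derivatives, come from Bottou et al. (2013, section 5.1 and appendix D). Fujita and Maeda (2018) and Eisenach et al. (2019) prove that marginalizing a policy gradient in this way reduces its variance. Lemma 1 quantifies this reduction for discrete decisions.

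Gradient ascent with random perturbations is standard in bandit convex optimization (Flaxman et al., 2005), and the step sizes in (4) follow Hazan et al. (2007). For smooth and strongly concave objectives, regret of order $\sqrt T$ is attainable up to logarithms (Hazan and Levy, 2014), and $d\sqrt T$ is a lower bound (Shamir, 2013). Our lower bound for reward feedback only adapts Shamir's argument to the present class.

The closest feedback model is that of Balcan, Dick and Pegden (2020), whose learner observes the piece of a piecewise Lipschitz loss in which it has played. Condition (1) is a relative of their dispersion condition. With $N$ pieces they obtain regret $\tilde O(\sqrt{dNT})$ for adversarial losses and without concavity. General model-free contextual bandit algorithms likewise give $\sqrt T$ rates with a factor $\sqrt N$ (Agarwal et al., 2014).

Faster contextual bandit rates usually rely on a reward model (Rigollet and Zeevi, 2010; Goldenshluger and Zeevi, 2013). Zenati et al. (2023) and Girard et al. (2025) obtain fast rates without one, and the latter match the full-information exponents under uniform overlap. They assume that the variance of the ratio between the optimal policy and each other policy is controlled by the difference in value. This is a condition for stochastic policies. For deterministic placement rules, the ratio is undefined wherever the slates differ.

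Cube roots are familiar in the offline estimation of threshold rules (Kim and Pollard, 1990; Horowitz, 1993). Randomizing near a threshold is the principle of tie-breaker designs (Owen and Varian, 2020). In simulation, running two parameters on the same random numbers can reduce the variance of a finite difference from $1/\sigma^2$ to $1/\sigma$ (see L'Ecuyer and Yin, 1998). The slate gradient obtains this effect while showing each user a single slate. Comparing partial with complete feedback follows Dani et al. (2007).

## 5. Conclusion

Under the assumptions of section 2.3, the fact that users see slates and not parameters is worth a change of regret exponent from $1/2$ to $1/3$. For comparison systems, it recovers the whole minimax benefit of observing the counterfactual rewards, up to a constant factor.

These results have limits. They require a known region of strong concavity and known constants. They ignore the reactions of advertisers and the effects that carry over from one trial to the next. The equivalence with complete feedback concerns worst-case rates over the stated class, with constants that we have not tried to optimize. We do not claim it for each individual system, nor for smoother classes of objectives.

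## Appendices

### A. Centroid Bounds

**Reflections.** For a unit vector $u$, let $B_u$ be the event that the slate changes when $\varepsilon$ is replaced by its reflection $\varepsilon-2\langle\varepsilon,u\rangle u$. A similar antithetic device appears in Yin and Zhou (2019).

For fixed $x$ and $s$, the part of the cell that lies outside $B_u$ is invariant under the reflection. The Gaussian integral of $\langle\varepsilon,u\rangle$ over this part is therefore zero, and
$$\langle\bar\varepsilon,u\rangle=\mathbb E\big[\langle\varepsilon,u\rangle\mathbf 1_{B_u}\mid x,s\big].\tag{7}$$
Since $x$ is independent of $\varepsilon$, condition (1) gives $\mathbb P(B_u\mid\varepsilon)\le2\kappa\sigma|\langle\varepsilon,u\rangle|$. By Jensen's inequality,
$$\mathbb E|\langle\bar\varepsilon,u\rangle|\le2\kappa\sigma,\qquad \mathbb E\langle\bar\varepsilon,u\rangle^2\le\mathbb E\big[\langle\varepsilon,u\rangle^2\mathbf 1_{B_u}\big]\le2\kappa\sigma\,\mathbb E|\varepsilon_1|^3\le4\kappa\sigma.\tag{8}$$
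Summing the second inequality over a basis gives $\mathbb E|\bar\varepsilon|^2\le4\kappa\sigma d$. Applying the first in the direction of an independent $Z\sim\mathcal N(0,I_d)$ gives
$$\sqrt{2/\pi}\;\mathbb E|\bar\varepsilon|=\mathbb E|\langle\bar\varepsilon,Z\rangle|\le2\kappa\sigma\sqrt d.$$
This proves (a). Equations (7) and (8), applied to the coordinate vectors, also give the mean and second moment of the integration-free estimate of section 3.3.

**Small cells.** We use the Gaussian level-one inequality (see O'Donnell, 2014). If a cell has measure $p$ and centroid $z$, Jensen's inequality gives
$$e^{|z|^2}\le\mathbb E\big[e^{\langle z,\varepsilon\rangle}\mid\text{cell}\big]\le e^{|z|^2/2}/p.$$
Therefore
$$|\bar\varepsilon|^2\le2\log\big(1/p(s\mid x)\big).\tag{9}$$
With at most $N$ slates, it follows that $\mathbb P\{|\bar\varepsilon|^2>2b\}\le Ne^{-b}$ for all $b>0$. Hence
$$\mathbb E|\bar\varepsilon|^2\le\sqrt{2a}\;\mathbb E|\bar\varepsilon|+\mathbb E\big(|\bar\varepsilon|^2-2a\big)_+\le\sqrt{2a}\;\mathbb E|\bar\varepsilon|+2Ne^{-a}.$$
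Together with (a), this proves (b).

**Comparisons.** By (9), $\mathbb E|\bar\varepsilon|^2$ is at most twice the conditional entropy of $s$ given $x$. This entropy is at most the sum of the conditional entropies of the comparison outcomes.

Let $D_j$ be the distance from $\bar\theta$ to the hyperplane $\{h_j=0\}$. The less likely outcome of comparison $j$ has probability
$$q_j=\Phi(-D_j/\sigma)\le\tfrac12e^{-D_j^2/2\sigma^2}.$$
The entropy of this outcome is at most $2\sqrt{q_j}$, because $-q\log q\le\sqrt q$ and $-(1-q)\log(1-q)\le q$. Therefore
$$\mathbb E|\bar\varepsilon|^2\le2\sqrt2\;\mathbb E\sum_je^{-D_j^2/4\sigma^2}=2\sqrt2\int_0^\infty M(\sigma v)\,\frac v2\,e^{-v^2/4}\,dv,$$
where $M(u)=\mathbb E\,\#\{j:D_j\le u\}$.

A comparison with $D_j\le u$ has different outcomes at $\bar\theta$ and $\bar\theta+uZ$ with probability at least $\Phi(-1)$. Thus $\Phi(-1)M(u)\le\kappa u\,\mathbb E|Z|$, which gives $M(u)\le6.4\,\kappa u\sqrt d$. Since $\int_0^\infty\frac{v^2}2e^{-v^2/4}dv=\sqrt\pi$ and $12.8\sqrt{2\pi}<33$, this proves (c). ∎

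### B. Gradient Ascent

Let $\Delta_t=|\bar\theta_t-\theta^*|^2$, and let $\mathbb E_t$ denote expectation given the past. By (3) and smoothness,
$$|\mathbb E_tg_t-\nabla Y(\bar\theta_t)|\le L\sigma_t\sqrt d.$$
Strong concavity and the inequality $b\sqrt\Delta\le b^2/\mu+\mu\Delta/4$ then give
$$Y(\theta^*)-Y(\bar\theta_t)\le\mathbb E_t\langle g_t,\theta^*-\bar\theta_t\rangle+\frac{L^2d\sigma_t^2}\mu-\frac\mu4\Delta_t.$$
Because the projection in (4) does not increase the distance to $\theta^*$,
$$\langle g_t,\theta^*-\bar\theta_t\rangle\le\frac{\mu t}4(\Delta_t-\Delta_{t+1})+\frac{|g_t|^2}{\mu t}.$$
The randomization itself costs
$$Y(\bar\theta_t)-\mathbb E_tY(\theta_t)\le\frac{Ld\sigma_t^2}2\le\frac{L^2d\sigma_t^2}{2\mu}.$$
When we add these inequalities and sum over $t$, the terms $\frac\mu4\big((t-1)\Delta_t-t\Delta_{t+1}\big)$ telescope to a nonpositive quantity. This proves (5).

With the stated $\sigma_t$, term $t$ of the sum in (5) is at most $\frac32(3L^2dA^2)^{1/3}t^{-2/3}$. The bound (6) follows from $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$. ∎

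### C. Minimax Lower Bounds

#### C.1 A family of systems

Choose an integer $k\le d$ and set $B=\lfloor d/k\rfloor$. Divide the first $d'=kB\ge d/2$ coordinates into $B$ blocks of size $k$. Divide the set $\{\pm1\}^k$ of *candidates* into $K=\lceil2^k/(N-1)\rceil$ groups of at most $N-1$ elements.

Given $w,\delta>0$, define
$$q=\frac{\kappa w}{4\sqrt B},\qquad\eta=\frac{\delta w}q.$$
We shall choose the parameters so that
$$\delta\le w/25,\qquad w^2d\le1,\qquad k\eta\le1/4,\qquad BKq\le1/2.\tag{10}$$
The unknown is a sign vector $v\in\{\pm1\}^{d'}$. There are three types of contexts.

1. With probability $1/2$, the context contains independent variables $n\sim\mathcal N(0,I_d)$ and $e\sim\mathrm{Exp}(1)$. The slate is $\mathbf 1\{|\langle n,\theta\rangle|<\sqrt{2e}\}$, and the reward equals the slate. These contexts contribute $F(\theta)=\frac12(1+|\theta|^2)^{-1/2}$ to the objective.

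2. For each block $I$ and group $\mathcal G$, with probability $q$, the context contains $I$, $\mathcal G$ and independent standard Gumbel variables $\xi_a$, one for each of the $2^k$ candidates. The *winner* $a(\theta)$ maximizes $\langle a,\theta_I\rangle/w+\xi_a$, with a fixed rule for ties. The slate is the winner if it belongs to $\mathcal G$, and is empty otherwise. The potential rewards are independent Bernoulli variables, with mean $\frac12+\eta\langle v_I,a\rangle$ for candidate $a$ and mean $\frac12$ for the empty slate.

3. With the remaining probability, there is a single slate, with reward zero.

Each context has at most $N$ slates. Neither the context distribution nor the placement function depends on $v$.

The winner equals $a$ with probability $p_a\propto e^{\langle a,\theta_I\rangle/w}$. Its coordinates are therefore independent, with means $\tanh(\theta_i/w)$. Summing over blocks and groups,
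$$Y_v(\theta)=F(\theta)+\frac{BKq}2+\delta w\sum_{i\le d'}v_i\tanh(\theta_i/w).\tag{11}$$

#### C.2 Regularity and stability

At radius $\rho$, the Hessian of $F$ has eigenvalues
$$-\tfrac12(1+\rho^2)^{-3/2}\qquad\text{and}\qquad\tfrac12(2\rho^2-1)(1+\rho^2)^{-5/2}.$$
These are bounded by $1/2$ in absolute value, and are below $-0.14$ when $\rho\le1/2$.

By (10), the last term of (11) is bounded by $0.04$ in absolute value, and so is the operator norm of its Hessian. Outside $\Theta$ we have $F\le F(0)-0.05$, hence $Y_v<Y_v(0)$. Thus $Y_v$ is regular with the standard constants.

Contexts of the first type use two linear comparisons. The thresholds $\pm\sqrt{2e}$ have total density $|t|e^{-t^2/2}\le1$ on the line. These contexts therefore contribute at most
$$\tfrac12\mathbb E|\langle n,\theta-\theta'\rangle|\le\tfrac12|\theta-\theta'|$$
to the expected number of changed outcomes.

For the second type we use the correlated sampling bound (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Its role here was suggested by the low-boundary partitions of Kindler et al. (2008). Let $p$ and $p'$ be the distributions of the winner under $\theta$ and $\theta'$, and let $\tau$ be their total variation distance. The winner minimizes $e^{-\xi_a}/p_a$, where the $e^{-\xi_a}$ are independent exponential variables. Hence
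$$\mathbb P\{a(\theta)=a(\theta')=a\}=\frac1{\sum_b\max(p_b/p_a,\,p'_b/p'_a)}\ge\frac{\min(p_a,p'_a)}{1+\tau}.$$
The two winners thus agree with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$.

Since $(\log\cosh)''\le1$, we have $\mathrm{KL}(p\|p')\le|\theta_I-\theta'_I|^2/(2w^2)$. Pinsker's inequality then gives $2\tau\le|\theta_I-\theta_I'|/w$.

A change of winner affects the slate of at most two groups. The contexts of the second type therefore contribute at most
$$\frac{2q}w\sum_I|\theta_I-\theta'_I|\le\frac{2q\sqrt B}w|\theta-\theta'|=\frac\kappa2|\theta-\theta'|$$
to the probability in (1). Since $\kappa\ge1$, the system is $\kappa$-stable.

When $k=1$ and $N=2$, there are two groups and each such context uses one linear comparison. The same computation then shows that we have a comparison system with rate $\kappa$.

#### C.3 From testing to regret

Given any $\theta$, let $W=\{i\le d':v_i\theta_i\le0\}$. Replace each $\theta_i$ with $i\in W$ by $2\delta v_i$.

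This raises $|\theta|^2$ by at most $4\delta^2|W|$. As a function of $|\theta|^2$, $F$ is decreasing with slope at least $-1/4$, so $F$ loses at most $\delta^2|W|$. The last term of (11) gains at least $\delta w\tanh(2\delta/w)|W|\ge\frac32\delta^2|W|$. Therefore
$$\max Y_v-Y_v(\theta)\ge\delta^2|W|/2.\tag{12}$$

We now follow Assouad's method. Fix a learner. Let $P_v$ be the distribution of all its plays and observations, and let $v^i$ denote $v$ with sign $i$ flipped. Let $\mathcal K$ be the average of $\mathrm{KL}(P_v\|P_{v^i})$ over $v$ and $i\le d'$, and let $R_{\rm av}$ be the average regret over $v$.

For every $t$,
$$P_v\{v_i\theta_{t,i}\le0\}+P_{v^i}\{v_i\theta_{t,i}\ge0\}\ge1-\mathrm{TV}(P_v,P_{v^i}).$$
If $\mathcal K\le1/2$, the inequalities of Pinsker and Jensen bound the average total variation by $1/2$. Then (12) gives
$$\mathcal K\le1/2\quad\Longrightarrow\quad R_{\rm av}\ge\delta^2d'T/8.\tag{13}$$
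We bound $\mathcal K$ using the chain rule and the inequality
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}.$$

#### C.4 Slate feedback and complete feedback

Take $w^3=\kappa/(T\sqrt B)$ and $\delta=w/25$. Substituting, we find that (10) holds provided that
$$\kappa^2d^3\le T^2B,\qquad k^3B\le\kappa^2T,\qquad K\,(\kappa^4B/T)^{1/3}\le2.\tag{14}$$

With slate feedback, the observed reward depends on $v_i$ only if the block contains $i$ and the group contains the winner. This event has probability $q$, whatever parameter is played. On this event, flipping $v_i$ moves a Bernoulli mean by $2\eta$ within $[\frac14,\frac34]$. Thus
$$\mathcal K\le22\,Tq\eta^2=\frac{88}{625}\,\frac{Tw^3\sqrt B}{\kappa}<\frac14.$$
With complete feedback, $k=1$ and $N=2$, a trial reveals one reward that depends on $v_i$ with probability $2q$, and none otherwise. Thus $\mathcal K<1/2$.

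In both cases, (13) and $B\le d/k$ give
$$R_{\rm av}\ge10^{-4}\,w^2dT\ge10^{-4}\,(\kappa^2d^2k\,T)^{1/3}.\tag{15}$$

*Complete feedback.* Take $k=1$ and $N=2$, so that $B=d$ and $K=2$. Conditions (14) hold when $T\ge\kappa^4d$. The resulting systems belong to the classes of both theorems, so (15) proves both lower bounds for complete feedback. It also proves the slate feedback bound of theorem 3, since less feedback cannot lower the minimax regret.

*Slate feedback in theorem 4.* Let $T\ge\kappa^8d^3$, and set
$$M=(N-1)\lfloor2T^{1/6}\rfloor,\qquad k=\min\{d,\lfloor\log_2M\rfloor\}.$$
The first two conditions of (14) hold because $\kappa^2d^3\le T$ and $k^3B\le d^3$. The third holds because $K\le2T^{1/6}$ and $\kappa^4B\le\sqrt T$.

Finally, $M\ge\max\{N,T^{1/6}\}$ implies $M^7\ge NT$. Hence
$$\lfloor\log_2M\rfloor\ge\tfrac12\log_2M\ge\tfrac1{10}\log NT,$$
and (15) is the desired bound.

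#### C.5 Reward feedback

Let $T\ge d^2$. Use the construction with $\kappa=1$, $k=1$, $N=2$, $w=d^{-1/2}$ and $\delta=T^{-1/4}/25$. Then $q=1/(4d)$ and (10) holds. These systems belong to the classes of both theorems.

The observed reward is Bernoulli with mean $Y_v(\theta_t)\in[0.21,0.79]$. Flipping $v_i$ changes this mean by at most $2\delta\min\{|\theta_{t,i}|,w\}$. With $u_t=\min\{|\theta_t|,1\}$, we have $\sum_i\min\{\theta_{t,i}^2,w^2\}\le u_t^2$. Therefore
$$\mathcal K\le\frac{25\delta^2}d\sum_t\mathbb E\,u_t^2,$$
where the expectation includes the average over $v$.

On the other hand, $F(0)-F(\theta_t)\ge u_t^2/7$, and the last term of (11) is at most $\delta\sqrt d\,u_t$. Thus
$$\max Y_v-Y_v(\theta_t)\ge\frac{u_t^2}7-\delta\sqrt d\,u_t\ge\frac{u_t^2}{14}-\frac72\delta^2d.$$
Combining the last two displays,
$$\mathcal K\le\frac{25\delta^2}{d}\big(14R_{\rm av}+49\delta^2dT\big).$$
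If $R_{\rm av}<\delta^2dT/8$, then $\mathcal K\le1300\,\delta^4T<1/2$, which contradicts (13). Hence $R_{\rm av}\ge d\sqrt T/5000$. This completes the proofs of theorems 3 and 4. ∎

### D. Lower Bound for an Individual System

The idea is to change the rewards only on slates that $\theta^*$ would not display. Let $f=r'-r$, and define
$$r_\lambda(x,s)=r(x,s)+\lambda\big[f(x,s)-f(x,S(x,\theta^*))\big].$$
The corresponding objective is $Y_\lambda=(1-\lambda)Y+\lambda Y'+\text{const}$.

For $\lambda\le\lambda_0$ with $\lambda_0$ small enough, $r_\lambda$ takes its values in $[\beta/2,1-\beta/2]$, and $Y_\lambda<Y_\lambda(\theta^*)$ outside $\Theta$. Hence $Y_\lambda$ is regular. Below, $c_1,c_2,c_3$ are positive constants that depend neither on $\lambda$, nor on $T$, nor on the learner.

**Separation.** Strong concavity inside $\Theta$ and the strict gap outside $\Theta$ give
$$\max Y-Y(\theta)\ge c_1\min\{|\theta-\theta^*|^2,1\}.\tag{16}$$
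The number $\gamma=|\nabla Y'(\theta^*)|$ is positive, since otherwise $\theta^*$ would maximize $Y'$. As $|\nabla Y_\lambda(\theta^*)|=\lambda\gamma$, smoothness gives
$$\max Y_\lambda\ge Y_\lambda(\theta^*)+\frac{\lambda^2\gamma^2}{2L}.$$

Consider the ball of radius $\lambda\gamma/(4L)$ around $\theta^*$. After reducing $\lambda_0$, this ball lies in $\Theta$ and has radius at most one. Inside the ball, concavity gives $\max Y_\lambda-Y_\lambda(\theta)\ge\lambda^2\gamma^2/(4L)$. Outside the ball, (16) bounds $\max Y-Y(\theta)$ from below by a multiple of $\lambda^2$. Writing $P_\lambda$ for the distribution of the plays and observations under $r_\lambda$, we obtain
$$R_T(r)+R_T(r_\lambda)\ge c_2\lambda^2T\,\big(1-\mathrm{TV}(P_0,P_\lambda)\big).\tag{17}$$

**Information.** The click probabilities under $r$ and $r_\lambda$ differ by at most $2\lambda$, and they coincide unless $S(x_t,\theta_t)\ne S(x_t,\theta^*)$. The chain rule, (1), (16) and the Cauchy–Schwarz inequality give
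$$\mathrm{KL}(P_0\|P_\lambda)\le\frac{16\lambda^2}\beta\sum_t\mathbb E_0\min\{\kappa|\theta_t-\theta^*|,1\}\le c_3\lambda^2\sqrt{T\,R_T(r)}.\tag{18}$$

**Conclusion.** Together, (17) and (18) rule out $\bar R=0$. Suppose that $\bar R<c_2\lambda_0^2T/8$, and choose $\lambda^2=8\bar R/(c_2T)$. Then (17) forces $\mathrm{TV}(P_0,P_\lambda)\ge3/4$, so that $\mathrm{KL}(P_0\|P_\lambda)\ge1$ by Pinsker's inequality. Substituting in (18) yields
$$R_T(r)\,\bar R^{\,2}\ge\Big(\frac{c_2}{8c_3}\Big)^2T.\qquad∎$$
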